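# Rethinking Kernel Placement in ℓ_p-norm Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An ℓ_p-norm neuron outputs the distance from its input to a kernel. Approximation theorems for these neurons let the kernels go anywhere, while the convergence guarantee for training keeps them in a bounded set. We ask where the kernels must lie for one layer to remain universal. For every $1<p<\infty$, we prove that any neighborhood of the data domain suffices and that no compact subset of its interior does. Both facts follow from an exact representation theorem, which also covers $p>2$, where positive definiteness is unavailable. Outside the data, very little room is needed: an arbitrarily small ball of kernels beyond a corner of the domain is universal, unless $p=2$ and the dimension is odd. We derive this by determining which ℓ_p-norms satisfy a linear differential equation with constant coefficients. The cases $p=1,\infty$ are also treated.

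## 1 Introduction

Convolutions that replace the inner product by a distance have been applied to image classification [2] and to point cloud segmentation and pose estimation [1]. Let $x\in\mathbb R^d$ be a flattened input window. An ℓ_p-norm layer followed by a fully connected layer computes

$$\mathcal P(x)=b+\sum_{i=1}^H a_i\|x-K_i\|_p. \tag{1}$$

Zhang et al. [1] study approximation by (1) with unrestricted kernels $K_i$. Their optimizer, however, starts at the origin and projects onto a bounded feasible set $\mathcal F$. Restricting an inner product kernel to a ball around the origin loses nothing, since its scale can be moved into the next layer. A distance kernel is a location in the input space, and no such rescaling is available. This leads to our question: *for data in a compact set $J$, which feasible sets $\mathcal F$ keep (1) universal?*

Even unrestricted kernels need care. The argument in [1] applies the Park–Sandberg theorem [4] to $\|\cdot\|_p$, but that theorem requires a bounded integrable function. For $p=1$, the function (1) is a sum of univariate functions and cannot be universal.

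On the theoretical side, we show that the pairs $(p,d)$ with $1\le p\le\infty$ and $d\ge2$ fall into the three types of Tab. 1.

Table 1: **Is one ℓ_p-norm layer universal on $J$?** Here $J$ has nonempty interior, and the last three columns give the location of the kernels.

| Type | $(p,d)$ | Compact subset of $\operatorname{int}J$ | Neighborhood of $J$ | Small ball beyond a corner |
|---|---|---|---|---|
| Degenerate | $p=1$; or $p=\infty$, $d$ even | No | No | No |
| Local | $p\in\{2,\infty\}$, $d$ odd | No | Yes | No |
| Nonlocal | All other pairs | No | Yes | **Yes** |

On the practical side, input normalization can decide universality. Take $p=d=3$. Kernels in $[-0.99,0.99]^3$ are not universal on $[-1,1]^3$, but kernels in $[-0.01,0.01]^3$ are universal on $[0,1]^3$.

**Contributions.** 1) For $1<p<\infty$, we represent every analytic target exactly by a layer of infinite width and finite total weight, with kernels arbitrarily near the data. 2) We deduce that kernels strictly inside the data never suffice. 3) We classify the ℓ_p-norms that satisfy a constant-coefficient differential equation, and thereby find all $(p,d)$ for which an arbitrarily small set of kernels can be universal.

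## 2 Related Work

**Unrestricted Kernels.** Chen et al. [3] prove universality of ℓ_1 networks with a ReLU after the norm. Without an activation, universality is dual to recovering a measure from its potential $\int\|x-K\|_p\,d\lambda(x)$. Gorin and Koldobsky [5, 6] studied this problem when the potential is known on all of $\mathbb R^d$. The case $\mathcal F=\mathbb R^d$, including the parity effect at $p=\infty$, belongs to their theory, and we claim no novelty for it.

**Kernels Near the Data.** Two methods are established. 1) For $1<p\le2$, the norm is strictly conditionally negative definite [7], and the theory of such functions permits centers in $J$ itself [8]. 2) For polyharmonic splines, a local differential operator shows that any neighborhood of $J$ suffices; Hangelbroek and Levesley [9] study the harder case of centers in $J$. Neither method covers $2<p<\infty$ with $d\ge3$. Conditional negative definiteness fails there [10], and Theorem 3 rules out a local operator. Baxter [7] even constructs singular distance matrices for every $p>2$, in a suitable dimension.

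**Kernels Away From the Data.** For $p=2$, our question is part of the classical theory of Riesz potentials [11], whose unique continuation property underlies the fractional Calderón problem [12]. Berger and Schilling [13] study that property for Lévy operators. In one variable, Erwin, Ledford and Pierce [14] use series expansions to prove density of translates of $(1+x^q)^r$. We also expand at infinity. In several variables, the additional task is to exclude cancellation among derivatives of the same order.

## 3 Methodology

**Notations.** Throughout, $d\ge2$ and $N(x)=\|x\|_p$. We write $|x|$ for the Euclidean norm, $B_r$ for the closed Euclidean ball about $0$, and $S_\epsilon=S+B_\epsilon$. Measures are finite and signed, and $\hat\nu(\xi)=\int e^{-i\langle x,\xi\rangle}d\nu(x)$.

A set $\mathcal F$ is *universal for* a compact set $J$ if the functions (1), with arbitrary $H$ and all $K_i\in\mathcal F$, are dense in $C(J)$. A point $K$ is in *corner position* if, for every $j$, its $j$-th coordinate lies outside $[\min_{x\in J}x_j,\max_{x\in J}x_j]$.

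### 3.1 Universal Approximation

**Theorem 1.** *Let $J\subset\mathbb R^d$ be compact with nonempty interior, and let the type of $(p,d)$ be as in Tab. 1.*

*(a) In the degenerate case, no set is universal for $J$.*

*(b) In the other two cases, every neighborhood of $J$ is universal for $J$.*

*(c) In all cases, no compact subset of $\operatorname{int}J$ is universal for $J$.*

*(d) In the local case, every universal set satisfies $\operatorname{int}J\subset\overline{\mathcal F}$.*

*(e) In the nonlocal case, every set with an interior point in corner position is universal for $J$. If $p$ is also an even integer, an interior point anywhere in the unbounded component of $\mathbb R^d\setminus J$ suffices.*

The proof, in Sec. A.2, rests on the next two theorems.

### 3.2 Stability Analysis

The output of a layer near its own kernels controls its weights in a weak norm. By duality, this gives exact representations.

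**Theorem 2.** *Let $1<p<\infty$. There is $\sigma=\sigma(p,d)\in(0,1)$ such that, for every nonempty compact $S$ and every $\epsilon>0$, the following hold with $C=C(p,d,S,\epsilon)$.*

*(i) Every measure $\nu$ on $S$ satisfies*

$$\sup_{\xi}e^{-|\xi|^\sigma}|\hat\nu(\xi)|\le C\max_{S_\epsilon}|N*\nu|. \tag{2}$$

*(ii) Let $f\in C_c(\mathbb R^d)$ be real with $[f]:=\int|\hat f(\xi)|e^{|\xi|^\sigma}d\xi<\infty$. There is a measure $\mu$ on $S_\epsilon$, of total variation at most $C[f]$, such that*

$$f(x)=\int\|x-K\|_p\,d\mu(K)\qquad\text{for all }x\in S. \tag{3}$$

*Every function that is real-analytic near $S$ agrees on $S$ with such an $f$.*

Deriving solvability from a lower bound on a Fourier transform is the scheme of Ehrenpreis and Hörmander [15, Ch. 16]. The difficulty here is to stay inside $S_\epsilon$. Unless $p$ is even, $N$ is singular along entire coordinate hyperplanes, so distant kernels do not contribute smooth errors. We differentiate many times in every coordinate, which forces the largest Fourier amplitude away from the troublesome frequencies. Sec. A.3 gives the proof.

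### 3.3 Differential Equations of ℓ_p-norms

A constant-coefficient equation satisfied by $N$ passes to all its translates and obstructs approximation. We determine when such an equation exists.

**Theorem 3.** *There is a nonzero polynomial $P$ with $P(\partial)N=0$ on $(0,\infty)^d$, in the sense of distributions, if and only if $(p,d)$ is degenerate or local.*

For integer $p\ge2$, the proof in Sec. A.4 reduces to solving $1+s_2+\dots+s_d\equiv0\pmod p$ in nonzero residues. This is impossible exactly when $p=2$ and $d$ is odd.

## 4 Consequences for ℓ_p-norm Nets

**Input Normalization.** Let $(p,d)$ be nonlocal and $\mathcal F=[-r,r]^d$. On $[-1,1]^d$, this set is universal for $r>1$ and is not universal for $r<1$. On any compact set of nonnegative inputs, such as bounded ReLU outputs, it is universal for every $r>0$.

**Width.** Sample $H$ kernels independently from $|\mu|/\|\mu\|$ in (3), and give them weights $\pm\|\mu\|/H$ according to the sign of $\mu$. The resulting layer is unbiased and has variance $O([f]^2/H)$ at every point of $S$. Thus, for any data distribution on $S$, some layer with $H$ kernels in $S_\epsilon$ has $L^2$ error $O([f]/\sqrt H)$. This is the Maurey–Barron sampling argument [16].

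**Point Clouds.** Identify a finite cloud in $J$ with its empirical measure. Consider networks that apply an arbitrary continuous head to finitely many pooled features $\frac1T\sum_{t=1}^T\|x_t-K\|_p$, with $K\in\mathcal F$.

**Corollary 1.** *These networks approximate every weakly continuous function of probability measures on $J$, uniformly over clouds of all sizes, if and only if $\mathcal F$ is universal for $J$.*

Hence no amount of depth after pooling repairs the failures in Tab. 1.

## 5 Limitations and Broader Impact

Theorem 1 does not decide every feasible set. In particular, we leave open $\mathcal F=J$ for a cube with $2<p<\infty$ and $d\ge3$, and general exterior sets with no point in corner position when $p$ is not even. Part (e) gives no bound on the weights, and our constants depend on $d$. The negative results concern a linear or averaging operation applied directly to the norms. An activation placed in between changes the model [3]. The work is theoretical and reports no experiments.

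## 6 Conclusion

The universality of an ℓ_p-norm layer depends on the position of its feasible set. For $1<p<\infty$, any neighborhood of the data suffices, while a set strictly inside the data never does. An arbitrarily small ball beyond a corner also suffices, with the single exception of the Euclidean norm in odd dimension.

## References

[1] L. Zhang, Y. Zhong, J. Wang, Z. Min, R. Wang, and L. Liu. Rethinking 3D convolution in ℓ_p-norm space. *NeurIPS*, 2024.

[2] H. Chen et al. AdderNet: Do we really need multiplications in deep learning? *CVPR*, 2020.

[3] H. Chen et al. Universal adder neural networks. arXiv:2105.14202, 2021.

[4] J. Park and I. W. Sandberg. Universal approximation using radial-basis-function networks. *Neural Computation*, 3:246–257, 1991.

[5] E. A. Gorin and A. L. Koldobskii. On potentials of measures in Banach spaces. *Siberian Math. J.*, 28:46–59, 1987.

[6] A. Koldobsky. Characterization of measures by potentials. *J. Theoret. Probab.*, 7:135–145, 1994.

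[7] B. J. C. Baxter. Conditionally positive functions and p-norm distance matrices. *Constr. Approx.*, 7, 1991.

[8] W. Cheney and W. Light. *A Course in Approximation Theory*, Ch. 18. Brooks/Cole, 2000.

[9] T. Hangelbroek and J. Levesley. On the density of polyharmonic splines. arXiv:1111.6578, 2011.

[10] L. E. Dor. Potentials and isometric embeddings in $L_1$. *Israel J. Math.*, 24, 1976.

[11] M. Riesz. Intégrales de Riemann–Liouville et potentiels. *Acta Sci. Math. (Szeged)*, 9, 1938.

[12] T. Ghosh, M. Salo, and G. Uhlmann. The Calderón problem for the fractional Schrödinger equation. *Anal. PDE*, 13, 2020.

[13] D. Berger and R. L. Schilling. On the unique continuation principle for a class of translation invariant nonlocal operators. arXiv:2604.02357, 2026.

[14] B. Erwin, J. Ledford, and K. Pierce. On non-local approximation properties of the binomial power functions $(1+x^q)^r$. arXiv:2108.07416, 2021.

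[15] L. Hörmander. *The Analysis of Linear Partial Differential Operators I, II*. Springer, 1983.

[16] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

[17] A. Koldobsky. *Fourier Analysis in Convex Geometry*. AMS, 2005.

[18] R. P. Boas. *Entire Functions*, Ch. 11. Academic Press, 1954.

## Appendix

## A Additional Theoretical Analysis

We first treat the exceptional norms and deduce Theorem 1 from Theorems 2 and 3. We then prove those two theorems.

**Cutoffs.** For $1<p<\infty$, the exponent $\sigma$ is defined in (7), without using cutoffs. Fix $1<\tau<1/\sigma$. A *cutoff* is a real $\phi\in C_c^\infty$ with $|\partial^\beta\phi|\le C^{|\beta|+1}(\beta!)^\tau$ for all $\beta$. This Gevrey class contains bump functions and partitions of unity subordinate to any finite open cover of a compact set [15, §1.3–1.4]. It is closed under products and under multiplication by functions analytic near the support. Integrating by parts $k$ times and optimizing $k$ gives

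$$|\hat\phi(\xi)|\le Ce^{-c|\xi|^{1/\tau}}\le C'e^{-2|\xi|^\sigma}. \tag{4}$$

In particular, $[\phi]<\infty$.

### A.1 The exceptional norms

The following facts are essentially known; compare [6, 11].

**Lemma 1.** *If $(p,d)$ is degenerate or local, there are a nonzero homogeneous constant-coefficient operator $\Lambda$ of positive order and a polynomial $Q$ with $\Lambda N=Q(\partial)\delta_0$. Here $Q=0$ in the degenerate case and $Q\ne0$ in the local case.*

*Proof.* For $p=1$, take $\Lambda=\partial_1\partial_2$. For $p=2$ and odd $d$, the norm is a nonzero multiple of the fundamental solution of $\Delta^{(d+1)/2}$.

For $p=\infty$, take the product of directional derivatives $\Lambda=\prod_{e\in\{\pm1\}^d}\partial_e$. Given $x\ne0$, choose $e$ agreeing in sign with the nonzero coordinates of $x$. Then $\partial_eN=1$ near $x$, so $\Lambda N$ is supported at $0$ and equals $Q(\partial)\delta_0$. By homogeneity, $Q$ is homogeneous of degree $2^d-d-1$. Since $\Lambda N$ is even, $Q=0$ when $d$ is even.

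For odd $d$, differentiating $N=\int_0^\infty(1-\mathbf 1_{[-t,t]^d})\,dt$ gives

$$\partial_1\cdots\partial_dN=\sum_e e_1\cdots e_d\int_0^\infty\delta_{te}\,dt .$$

Off the hyperplanes $\langle e,\xi\rangle=0$, its Fourier transform is $-i\sum_e e_1\cdots e_d/\langle e,\xi\rangle$. The terms for $e$ and $-e$ are equal, so this rational function has poles and is nonzero. Thus $\hat N$ is not supported on those hyperplanes, and $\Lambda N\ne0$. □

### A.2 Proof of Theorem 1 and Corollary 1

Call a measure $\lambda$ on $J$ an *annihilator* if $\lambda(J)=0$ and $N*\lambda=0$ on $\mathcal F$. By the Hahn–Banach and Riesz theorems, $\mathcal F$ is universal exactly when the only annihilator is zero.

**Parts (a) and (d).** Take a nonzero real $\phi\in C_c^\infty(\operatorname{int}J)$ and put $\lambda=(\Lambda\phi)\,dx$. This measure has mass zero, is nonzero by the Fourier transform, and satisfies $N*\lambda=Q(\partial)\phi$. If $Q=0$, it is an annihilator for every $\mathcal F$. If $\operatorname{int}J\not\subset\overline{\mathcal F}$, it is an annihilator once $\phi$ is supported outside $\overline{\mathcal F}$.

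**Part (b).** Let $J_\epsilon\subset\mathcal F$ and let $\lambda$ be an annihilator. For $1<p<\infty$, Theorem 2 writes each polynomial $f$ on $J$ as $N*\mu$, with $\mu$ on $J_\epsilon$. Then $\int f\,d\lambda=\int(N*\lambda)\,d\mu=0$, so $\lambda=0$.

For $p=\infty$ and odd $d$, the distribution $Q(\partial)\lambda=\Lambda(N*\lambda)$ is supported in $J$ and vanishes near $J$. It is therefore zero, and the Fourier transform gives $\lambda=0$.

**Part (c).** By (a) and (d), we may assume $1<p<\infty$. We may also assume $\mathcal F\ne\emptyset$. Choose $\epsilon$ with $\mathcal F_\epsilon\subset\operatorname{int}J$. The open set $V=\operatorname{int}J\setminus\mathcal F_\epsilon$ is nonempty, since a nonempty compact set is not open.

Take linearly independent cutoffs $\phi_1,\phi_2$ supported in $V$, and a cutoff $\chi$ equal to $1$ on $\mathcal F$. Each $\chi\cdot(N*\phi_i)$ is a cutoff, because $\partial^\beta(N*\phi_i)=N*\partial^\beta\phi_i$. Theorem 2, with $S=\mathcal F$, gives measures $\mu_i$ on $\mathcal F_\epsilon$ such that $N*\mu_i=N*\phi_i$ on $\mathcal F$. The measures $\phi_i\,dx-\mu_i$ are linearly independent, as their restrictions to $V$ show. Some nonzero combination of them has mass zero and is an annihilator.

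**Part (e).** Let $\lambda$ be an annihilator. After reflecting coordinates, $\mathcal F$ contains a nonempty open subset of

$$O=\{K:K_j>\max_{x\in J}x_j\text{ for all }j\}.$$

The function $N*\lambda$ is real-analytic on the connected set $O$, so it vanishes there. For even $p$, it is analytic on all of $\mathbb R^d\setminus J$. The weaker hypothesis then gives the same conclusion, since $O$ lies in the unbounded component.

Fix $v\in(0,\infty)^d$. For small $t>0$,

$$\int N(v-tx)\,d\lambda(x)=t\,(N*\lambda)(v/t)=0 .$$

The left side is analytic near $t=0$. Its $n$-th derivative there gives $P_n(\partial)N(v)=0$, where $P_n(\xi)=\int\langle x,\xi\rangle^n d\lambda(x)$. By Theorem 3, every $P_n$ is zero. All moments of $\lambda$ vanish, so $\lambda=0$. □

**Corollary 1.** A nonzero measure of mass zero is a multiple of a difference of probability measures. Hence $\mathcal F$ is universal exactly when the pooled features separate probability measures on $J$. If they do, apply the Stone–Weierstrass theorem on this weakly compact space. If they do not, every network agrees on two distinct probability measures and cannot approximate a continuous function that separates them. Empirical measures are weakly dense, so the failure persists on finite clouds. □

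### A.3 Proof of Theorem 2

Let $1<p<\infty$ and put $\rho(\xi)=\min_j|\xi_j|$. We start with a standard propagation-of-smallness estimate.

**Lemma 2.** *Let $h$ be holomorphic near $\{|z|\le10\}$, with $|h|\le1$ on this disc. If $|h|\le\delta$ on $[0,L]$, where $\delta,L\in(0,1]$, then $|h(z)|\le8\delta^{1/\log(44/L)}$ for $|z|\le1$.*

*Proof.* Put $k=\lfloor\log(1/\delta)/\log(44/L)\rfloor$. The claim is trivial if $k=0$. Otherwise, interpolate $h$ at the points $jL/k$, $0\le j\le k$. On $|z|\le1$, the Lagrange polynomial is bounded by

$$\delta\sum_{j=0}^k\frac{(2k/L)^k}{j!\,(k-j)!}\le\delta\Big(\frac{4e}{L}\Big)^k\le4^{-k}.$$

Hermite's contour formula on $|z|=10$ bounds the remainder by $\frac{10}{9}(\frac29)^{k+1}\le4^{-k}$. Finally, $2\cdot4^{-k}\le8\delta^{1/\log(44/L)}$. □

The transform $\hat N$ may have zeros, but it cannot be too small throughout a ball. Formula (6) and the use of moments of $\gamma$ below follow Koldobsky [17].

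**Lemma 3.** *On $\{\rho>0\}$, the distribution $\hat N$ is a continuous function $m$. There is $A=A(p,d)\ge1$ such that, for $0<r\le\frac12$, $R\ge2$, $|\xi|\le R$ and $\rho(\xi)\ge1$,*

$$\max_{|\eta-\xi|\le r}|m(\eta)|\ge\exp\Big(-C_{p,d,r}\big(R/\rho(\xi)\big)^A\log R\Big). \tag{5}$$

*Proof.* Let $E(x)=e^{-x^p}$ and $\gamma(s)=2\int_0^\infty E(x)\cos(sx)\,dx$. Since $p>1$, the function $\gamma$ is entire and $E'(0)=0$. For $s>0$, two integrations by parts give

$$\gamma(s)=-s^{-2}\sum_\pm\int_0^\infty E''(x)e^{\pm isx}dx .$$

Rotate the two contours to $\arg x=\pm\theta$, where $\theta=\pi/(4p)$. On these rays, $E''$ is integrable and $|e^{\pm isx}|\le1$ whenever $|\arg s|<\theta$. By analytic continuation, $|\gamma(s)|\le C(1+|s|)^{-2}$ in this sector.

We have $N(x)=c_p\int_0^\infty(1-e^{-N(x)^p/t^p})\,dt$ with $c_p>0$. Pair this identity with Fourier transforms of test functions supported in $\{\rho>0\}$. Fubini's theorem gives

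$$m(\xi)=-c_p\int_0^\infty t^d\prod_{j=1}^d\gamma(t\xi_j)\,dt. \tag{6}$$

The integral converges because $d\ge2$. Thus $m$ is even in each variable and homogeneous of degree $-d-1$. It extends holomorphically to $\{|\arg\zeta_j|<\theta\text{ for all }j\}$, where $|m(\zeta)|\le C\rho(\zeta)^{-d-1}$.

Next we show that $m$ is not identically zero. Let $I=\int_0^\infty s^{1/d}\gamma(s)\,ds$, which converges absolutely. Substituting $s^{1/d}=c\int_0^\infty(1-\cos sx)x^{-1-1/d}dx$, with $c>0$, and using Fourier inversion gives

$$I=c\pi\int_0^\infty(1-e^{-x^p})x^{-1-1/d}dx>0 .$$

By (6),

$$\int_{(0,\infty)^{d-1}}m(1,\xi_2,\dots,\xi_d)\prod_{j\ge2}\xi_j^{1/d}\,d\xi_j=-c_pI^d\ne0 .$$

Fix $\omega\in(0,\infty)^d$ with $m(\omega)\ne0$.

To prove (5), assume $\xi\in(0,\infty)^d$ and set

$$q=\frac R{\rho(\xi)},\qquad v_j=\log\frac{\xi_j}{R\omega_j},\qquad T=1+\Big\lceil\frac{20}\theta\max_j|v_j|\Big\rceil .$$

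Then $T\le C(1+\log q)$, with $C$ depending only on $p,d$. Define $h(z)=m(\omega_1e^{zv_1/T},\dots,\omega_de^{zv_d/T})$. When $z$ is within distance $10$ of $[0,T]$, each entry has argument at most $\theta/2$ in absolute value and modulus at least $c/q$. There, $h$ is holomorphic and bounded by $W=Cq^{d+1}\ge1$.

Let $\delta_j=W^{-1}\max_{[j,j+1]}|h|$ for $0\le j<T$, and let $\delta_*=W^{-1}\max_{[T,T+r/R]}|h|$. For $1\le j<T$, Lemma 2 centered at $j$ gives $\delta_{j-1}\le8\delta_j^{1/4}$, that is,

$$\log(16/\delta_j)\le4\log(16/\delta_{j-1}).$$

Also $\delta_0\ge|m(\omega)|/W$. One more application, centered at $T$, yields

$$\log(1/\delta_*)\le\log(44R/r)\,4^{T-1}\log\big(16W/|m(\omega)|\big)\le C_{p,d,r}\,q^A\log R$$

for a suitable $A=A(p,d)\ge1$.

For $z\in[T,T+r/R]$, we have $h(z)=R^{d+1}m(\eta)$, where $\eta_j=\xi_je^{(z-T)v_j/T}$ and $|\eta-\xi|\le r$. The maximum in (5) is therefore at least $R^{-d-1}\delta_*$. □

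We now fix

$$\kappa=1-\frac1{4A},\qquad\sigma=1-\frac1{8A}. \tag{7}$$

Then $\frac34\le\kappa<\sigma<1$, $(1-\kappa)A=\frac14$ and $\kappa\sigma>\frac12$.

**Lemma 4.** *If a cutoff $\phi$ vanishes near $0$, then $|\widehat{\phi N}(\xi)|\le Ce^{-\rho(\xi)^\sigma}$ for all $\xi$. If a cutoff $\chi$ equals $1$ near $0$, then $|\widehat{\chi N}(\xi)-m(\xi)|\le Ce^{-\rho(\xi)^\sigma}$ for $\rho(\xi)\ge1$.*

*Proof.* Write $\phi=\sum_j\phi_j$, where $\phi_j$ is a cutoff supported in $\{|x_j|\ge c\}$. On this support, $N$ extends holomorphically and boundedly in the variable $x_j$ to a disc of fixed radius. Cauchy's estimates give $|\partial_j^k(\phi_jN)|\le C^{k+1}(k!)^\tau$. Integrating by parts in $x_j$ as in (4), we get $|\widehat{\phi_jN}(\xi)|\le Ce^{-|\xi_j|^\sigma}$. This proves the first claim.

For the second, take $\phi(x)=\chi(x/2)-\chi(x)$. As tempered distributions, $(1-\chi)N=\sum_{k\ge0}2^k(\phi N)(2^{-k}\,\cdot)$. Its Fourier transform on $\{\rho\ge1\}$ is bounded by

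$$C\sum_{k\ge0}2^{k(d+1)}e^{-(2^k\rho(\xi))^\sigma}\le C'e^{-\rho(\xi)^\sigma}.\qquad\square$$

We also use Bernstein's inequality [18]: if $g$ is integrable and supported in $B_D$, then $|\partial_v^k\hat g|\le D^k\sup|\hat g|$ for every unit vector $v$ and every $k$.

**Proof of (i).** Choose $D\ge1$ with $S_\epsilon\subset B_D$, and fix four cutoffs:

- $\psi$ is supported in $B_{\epsilon/4}$ and has integral $1$.
- $\chi_0$ is supported in $B_{\epsilon/4}$ and equals $1$ near $0$.
- $\chi_1$ is supported in $S_{3\epsilon/4}$ and equals $1$ on $S_{\epsilon/2}$.
- $\chi_2$ equals $1$ on $B_{2D}$.

Let $\nu\ne0$. Since $\hat\nu$ is bounded and continuous, the supremum in (2) is attained at some $\xi^0$. Scale $\nu$ so that $|\hat\nu(\xi^0)|=1$. Then $|\hat\nu(\xi)|\le e^{|\xi-\xi^0|^\sigma}$ for all $\xi$. Put

$$U=\max_{S_\epsilon}|N*\nu|,\qquad R=\max(R_0,2|\xi^0|),\qquad n=\lceil R^\kappa\rceil .$$

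Constants $c,C$ below are independent of $\nu$ and $R$. The number $R_0$ is chosen sufficiently large in terms of them. Define

$$w=(\partial_1\cdots\partial_d)^n\big(e^{i\langle\xi^0,\cdot\rangle}\psi\big),\qquad g=w*\nu .$$

The function $g$ is smooth and supported in $S_{\epsilon/4}$. Moreover, $|\hat g(\xi)|=|\xi_1\cdots\xi_d|^n|G(\xi)|$, where $G(\xi)=\hat\psi(\xi-\xi^0)\hat\nu(\xi)$. By (4),

$$|G(\xi)|\le Ce^{-|\xi-\xi^0|^\sigma},\qquad|G(\xi^0)|=1 .$$

Let $M=\max|\hat g|$, attained at $\xi^1$.

*Step 1: the maximum is not too far out.* By Bernstein's inequality, $|G|\ge\frac12$ on a ball of fixed radius about $\xi^0$. That ball contains a point with $\rho\ge c$, so $M\ge e^{-Cn}$. For $|\xi|\ge R$, we have $|\xi-\xi^0|\ge|\xi|/2$ and $n\le2|\xi|^\kappa$. Since $\kappa<\sigma$,

$$|\xi|^{dn}e^{-|\xi-\xi^0|^\sigma}\le e^{-R^\sigma/4}\qquad(|\xi|\ge R). \tag{8}$$

Comparing with the lower bound for $M$ shows that $|\xi^1|\le R$. From (4), (8) and the fixed support of $w$, we also get

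$$\|w\|_{L^1}\le C\|\hat w\|_{L^1}\le C\int|\xi|^{dn}e^{-2|\xi-\xi^0|^\sigma}d\xi\le CR^{dn}. \tag{9}$$

*Step 2: the maximum avoids the coordinate hyperplanes.* The function $\hat g$ vanishes to order $n$ on each hyperplane $\xi_j=0$. Taylor's formula and Bernstein's inequality give $M\le M(D|\xi^1_j|)^n/n!$. Hence $\rho(\xi^1)\ge n/(eD)$, and $(R/\rho(\xi^1))^A\le CR^{1/4}$.

Apply Lemma 3 at $\xi^1$ with $r=1/(2D)$. It provides $\eta$ with $|\eta-\xi^1|\le r$ and

$$|m(\eta)|\ge e^{-R^{1/3}},\qquad|\hat g(\eta)|\ge M/2,\qquad\rho(\eta)^\sigma\ge R^{1/2}. \tag{10}$$

The second bound uses Bernstein's inequality again, and the third uses $\kappa\sigma>\frac12$.

*Step 3: localization.* Put $N_1=(\chi_2-\chi_0)N$. By the choice of supports,

$$\chi_1\cdot(N*g)=(\chi_0N)*g+\chi_1\cdot(N_1*g). \tag{11}$$

We evaluate the Fourier transform of each term at $\eta$. Since $N*g=w*(N*\nu)$, the left side contributes at most $CR^{dn}U$ in modulus, by (9). By Lemma 4 and (10), the first term on the right contributes at least $\frac M2(e^{-R^{1/3}}-Ce^{-R^{1/2}})$. The last term contributes at most

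$$CM\int e^{-2|\eta-\zeta|^\sigma}e^{-\rho(\zeta)^\sigma}d\zeta\le CMe^{-\rho(\eta)^\sigma}\le CMe^{-R^{1/2}},$$

because $\rho(\eta)^\sigma\le\rho(\zeta)^\sigma+|\eta-\zeta|^\sigma$.

Therefore $CR^{dn}U\ge\frac14Me^{-R^{1/3}}$. Using $M\ge e^{-Cn}$ and $\kappa<\sigma$, we obtain

$$U\ge e^{-CR^\kappa\log R}\ge e^{-(R/2)^\sigma}\ge e^{-R_0^\sigma}e^{-|\xi^0|^\sigma}.$$

This is (2).

**Proof of (ii).** By Fourier inversion and (2), every measure $\nu$ on $S$ satisfies

$$\Big|\int f\,d\nu\Big|\le C[f]\max_{S_\epsilon}|N*\nu| .$$

Thus $(N*\nu)|_{S_\epsilon}\mapsto\int f\,d\nu$ is a well-defined functional of norm at most $C[f]$ on a subspace of $C(S_\epsilon)$. Extend it by Hahn–Banach and represent it by a measure $\mu$. Taking $\nu=\delta_x$ gives (3). For the last assertion, multiply the analytic function by a cutoff that equals $1$ on $S$ and is supported in its domain. □

### A.4 Proof of Theorem 3

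Lemma 1 gives the "if" direction. For the converse, let $(p,d)$ be nonlocal and suppose that $P(\partial)N=0$ on $(0,\infty)^d$, where $P=\sum_\beta b_\beta\xi^\beta\ne0$. Derivatives of different orders have different degrees of homogeneity, so we may assume that $P$ is homogeneous.

Write $a^{\underline n}=a(a-1)\cdots(a-n+1)$, and let $|k|$ be the sum of the entries of a multi-index $k$. Where $x_2^p+\dots+x_d^p<x_1^p$, the binomial series gives

$$N(x)=\sum_{k=(k_2,\dots,k_d)\ge0}c_k\,x_1^{1-p|k|}\prod_{j\ge2}x_j^{pk_j},\qquad c_k=\frac{(1/p)^{\underline{|k|}}}{k!}\ne0. \tag{12}$$

Apply $P(\partial)$ term by term and set $x_1=1$. The resulting series converges absolutely for small positive $x_2,\dots,x_d$. In each variable, its exponents form a locally finite set bounded below. Letting the variables tend to zero one at a time shows that the total coefficient of every monomial is zero.

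**Case 1: $p$ is not an integer.** Choose $\alpha$ with $b_\alpha\ne0$ and $\alpha_1$ minimal. A pair $(k,\beta)$ contributes to $\prod_{j\ge2}x_j^{p-\alpha_j}$ only if $p(k_j-1)=\beta_j-\alpha_j$ for all $j\ge2$. Since $p\notin\mathbb Z$, this excludes $k_j=0$. Hence $\beta_j\ge\alpha_j$ for $j\ge2$, and minimality forces $\beta=\alpha$ and $k=(1,\dots,1)$. The coefficient is

$$b_\alpha\,c_{(1,\dots,1)}\,\big(1-p(d-1)\big)^{\underline{\alpha_1}}\prod_{j\ge2}p^{\underline{\alpha_j}} .$$

It is nonzero because $1-p(d-1)<0$ and $p\notin\mathbb Z$. This is a contradiction.

**Case 2: $p\ge2$ is an integer.** Multiplying $P$ by a monomial preserves the equation. We may therefore assume that $\deg P=pn$ and that $b_{pl}\ne0$ for some $l=(l_1,\dots,l_d)$ with $|l|=n$.

Fix $k\ge0$. Put $y_j=pk_j$ for $j\ge2$ and $y_1=1-pn-p|k|$. The monomial $\prod_{j\ge2}x_j^{y_j}$ arises only from derivatives $\partial^{pl}$, applied to the term of (12) with index $k+l'$, where $l'=(l_2,\dots,l_d)$. That term is $c_{k+l'}\prod_{j=1}^dx_j^{y_j+pl_j}$, so differentiation produces the factor $\prod_{j=1}^d\prod_{i=1}^{pl_j}(y_j+i)$. The formula for $c_k$ also gives

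$$c_{k+l'}=\frac{p^n(1/p)^{\underline{|k|+n}}}{k!}\prod_{j=1}^d\prod_{i=1}^{l_j}(y_j+pi)^{-1}.$$

The prefactor is nonzero and independent of $l$. Dividing by it, we obtain

$$\sum_{|l|=n}b_{pl}\prod_{j=1}^dh_{l_j}(y_j)=0,\qquad h_a(y)=\prod_{1\le i\le pa,\ p\nmid i}(y+i). \tag{13}$$

This polynomial identity holds whenever $y_2,\dots,y_d$ are nonnegative multiples of $p$ and $\sum_jy_j=1-pn$. It therefore holds on the whole hyperplane $\sum_jy_j=1-pn$.

Choose $s_2,\dots,s_d\in\{1,\dots,p-1\}$ such that $p$ divides $1+s_2+\dots+s_d$. This is possible in every nonlocal case:

- If $d=2$, take $s_2=p-1$.
- If $p=2$ and $d$ is even, take every $s_j=1$.
- If $p,d\ge3$, the sum $s_2+\dots+s_d$ takes $(d-1)(p-2)+1\ge p$ consecutive values.

Choose $l$ with $b_{pl}\ne0$ and $l_1$ maximal. Evaluate (13) at the point of the hyperplane with $y_j=-pl_j-s_j$ for $j\ge2$. For these $j$, we have $h_a(y_j)=0$ exactly when $a>l_j$. Any other $\tilde l$ with $b_{p\tilde l}\ne0$ has $\tilde l_1\le l_1$, so $\tilde l_j>l_j$ for some $j\ge2$. Its term vanishes.

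Only the term of $l$ remains, and its factors with $j\ge2$ are nonzero. Finally,

$$y_1=1+s_2+\dots+s_d-pl_1$$

is divisible by $p$, whereas no root of $h_{l_1}$ is. The remaining term is nonzero, contradicting (13). □
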